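# Sparsity-Constrained Optimization with More Than One Curvature Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Stable Hessian Property guarantees recovery of an $s$-sparse minimizer while letting the curvature of the cost vary from point to point by one common factor. We determine how much is lost when blocks of coordinates have separate factors. We consider black-box costs on $\mathbb R^n$ whose sparse minimizer is a critical point, with stability constant $\mu>1$ at sparsity order $k$. If every coordinate has its own factor, $\Omega\big(\binom ns/\binom ks\big)$ queries are needed, however close $\mu$ is to one. If all blocks have at least two coordinates, the order needed in the worst case for polynomially many queries is $s^{(1+\mu)/2+o(1)}$. Above this order, a greedy algorithm that solves restricted convex programs converges linearly. Below it, for large $n$, we prove upper and lower bounds with matching exponents.**

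## I. Introduction

Guarantees for sparse optimization usually assume that the Hessian of the cost is well conditioned on sparse subspaces. For the squared error this is the Restricted Isometry Property, under which algorithms such as CoSaMP [1] succeed. For general costs with uniform restricted curvature bounds of ratio $\kappa$, the best $s$-sparse value can be approached using $O(\kappa^2s)$ coordinates [2], and even $O(\kappa s)$ [3]. The exponent of $\kappa$ in the latter bound is optimal for polynomial-time algorithms under a form of the Small-Set Expansion Hypothesis [4].

Bahmani, Boufounos, and Raj [5] (see also [6]) observed that the conditioning can be measured at each point separately. Their Stable Hessian Property (SHP) asks that the restricted Hessian at each sparse point be within a factor $\mu$ of a multiple of the identity, where the multiple depends on the point. With a small constant at order $4s$ and some positive lower bound on the curvature, their algorithm GraSP converges linearly. Its error floor is zero when the sparse minimizer is a critical point.

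The SHP still forces the curvatures of all coordinates to rise and fall together. It is natural to ask whether the multiple of the identity can be replaced by a diagonal matrix. The condition would then be independent of the units of the variables, and would restrict only their local correlations. For quadratic costs this changes only the constant, since the variables can be normalized once. The closest earlier work that we know of on unknown scalings is by Kelner, Koehler, Meka, and Rohatgi [7]. They study the sample complexity of linear regression under one fixed diagonal scaling, hidden by a low-rank term. None of these results allows the relative scales to vary without bound as the point moves.

In this paper we show that no black-box algorithm can extend the guarantee of [5] in this way, and we find what replaces it. With a separate scale for each real coordinate, no constant $\mu>1$ avoids an exhaustive search over supports. If each scale is shared by at least two coordinates, as with complex parameters, recovery is possible again. However, the required order grows from $O(s)$ to $s^{(1+\mu)/2+o(1)}$, and this exponent is sharp. The lower bounds are unconditional and allow dense queries and derivatives of all orders.

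Section II fixes the query model. Section III states the algorithm and the bounds, and Section IV discusses them. All proofs are in the appendix.

## II. Problem Formulation

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $H_f$ for the Hessian of $f$, $\partial_v$ for the derivative in direction $v$, and $w^*$ for the convex conjugate of $w$. The vectors supported on $T$ form the subspace $\mathbb R^T$, and $v|_T$ is the projection of $v$ onto it. The entrywise product is $z\circ v$. Given a partition of the coordinates into *blocks*, $v_{[j]}$ is the $j$-th block of $v$. A diagonal matrix is *block-scalar* if its diagonal is constant on each block.

*Sparsity-constrained minimization:* The problem is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le s. \tag{1}$$
We call $f$ *exact* if (1) has a solution $x^\star$ with $\nabla f(x^\star)=0$. This is the noiseless case of [5].

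*Query model:* Fix an order $k\ge s$. A query names either a point of $\mathbb R^n$, which may be dense, or a subspace $\mathbb R^T$ with $|T|\le k$. The answer is $f$ and all of its existing partial derivatives on the whole named set. Thus a gradient evaluation and a minimization over a support each cost one query. An algorithm *succeeds* if it outputs a $k$-sparse $x$ with
$$f(x)-f(x^\star)\le\tfrac12\big(f(0)-f(x^\star)\big).$$

## III. Forward Garrote Pursuit and Its Optimality

*Algorithm Description:* Each iteration of Algorithm 1 first enlarges the support by $K$ steps of forward selection, adding up to $r$ indices per step. It then prunes the support. Magnitudes cannot be used for pruning, because different blocks have incomparable units. We use Breiman's nonnegative garrote [8] instead, which does not depend on units. Under the hypotheses below, an iteration solves at most $Kn^r+1$ restricted convex programs. As in [5], these are solved exactly.

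> **Algorithm 1: Forward Garrote Pursuit**
>
> **input:** $f$, $s$, $r$, $K$; **initialize:** $\hat x=0$
>
> **repeat**
> 1. Set $T=\operatorname{supp}(\hat x)$.
> 2. Do $K$ times: replace $T$ by $T\cup\Omega$, where $\Omega$ minimizes $\min_{\mathbb R^{T\cup\Omega}}f$ among sets of $r$ indices.
> 3. Let $b$ minimize $f$ over $\mathbb R^T$.
> 4. Let $z$ minimize $f(z\circ b)$ subject to $z\in[0,1]^T$ and $\sum_i z_i\le s$.
> 5. Set $\hat x=b|_{\{i:\,z_i>1/2\}}$.

*Sparse Reconstruction Conditions:* We relax the SHP as follows.

**Definition 1.** A function $f\in C^2(\mathbb R^n)$ has the *blockwise SHP* of order $k$ and constant $\mu$, or $(k,\mu)$-BSHP, for a given partition if the following holds. For every $k$-sparse $u$ there is a positive definite block-scalar matrix $D(u)$ with
$$v^{\mathrm T}D(u)v\le v^{\mathrm T}H_f(u)v\le\mu\,v^{\mathrm T}D(u)v\qquad\text{whenever }|\operatorname{supp}(u)\cup\operatorname{supp}(v)|\le k.$$

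*Remark.* With one block this is the SHP. For an example with several blocks, let $A$ have restricted isometry constant $\delta_k<1$, where $k\ge2$, and let $a>1$. Then
$$\tfrac12\|y-Ax\|^2+\sum_j\big(1+\|x_{[j]}\|^2\big)^a$$
has the BSHP with $\mu=\max\{\frac{1+\delta_k}{1-\delta_k},\,2a-1\}$, but it has no finite SHP constant.

*Performance Guarantees:* The algorithm does not need to know the partition.

**Theorem 1.** *For $\mu>1$ and $\alpha>(1+\mu)/2$ there is $C=C(\mu,\alpha)$ with the following property. Let $1\le r\le s$, $K=\lceil C(s/r)^\alpha\rceil$, and $k\ge6s+2rK$. Suppose that $f$ has the $(k,\mu)$-BSHP for a partition whose blocks all have at least two elements. Then the iterates of Algorithm 1 have fewer than $2s$ nonzero entries, and for every $s$-sparse $x^\star$,*
$$f(\hat x^{(i)})-f(x^\star)\le2^{-i}\big(f(0)-f(x^\star)\big)+C\nu,$$
*where $\nu=f(x^\star)-\min\{f(x):|\operatorname{supp}(x)\cup\operatorname{supp}(x^\star)|\le k/2\}$.*

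*Remark.* If $\nabla f(x^\star)=0$, restricted convexity gives $\nu=0$. If the restricted curvature is at least $\epsilon$, then $\nu\le\|\nabla f(x^\star)|_I\|^2/(2\epsilon)$, where $I$ indexes the $k$ largest gradient entries in magnitude. So $\nu$ plays the role of the error floor in [5].

*Lower Bounds:* Theorem 1 uses order $O(r(s/r)^\alpha)$ for any $\alpha>(1+\mu)/2$. No smaller exponent works, for any algorithm.

**Theorem 2.** *For $\mu>1$ and $1<\alpha<(1+\mu)/2$ there is $c=c(\mu,\alpha)>0$ with the following property. Let $r\ge1$ and $2s\le k\le c\,r(s/r)^\alpha$, and let $n\ge2ks$ be even. Partition the coordinates into pairs. For every randomized algorithm making at most $Q$ queries, there is an exact $C^\infty$ function with the $(k,\mu)$-BSHP on which it succeeds with probability at most*
$$(Q+1)(2ks/n)^{r+1}.$$

*Remark.* At the order $k=4s$ of [5] one may take $r$ proportional to $s$. Thus $n^{\Omega(s)}$ queries are needed for every fixed $\mu>1$, once $n\ge(2ks)^2$.

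**Corollary 1.** *Fix $\mu>1$ and $\beta>1$. Let $s\to\infty$, $k=\lfloor s^\beta\rfloor$, and let $n\ge(2ks)^2$ be even. Let $Q^\star$ be the least number of queries giving success probability $1/2$ on all exact functions that have the $(k,\mu)$-BSHP for some partition without singletons. If $\beta>(1+\mu)/2$, then $Q^\star\le kn$ for large $s$. If $\beta<(1+\mu)/2$, then*
$$\frac{\log Q^\star}{\log n}=s^{\frac{1+\mu-2\beta}{\mu-1}+o(1)}.$$

Singleton blocks cannot be admitted in Theorem 1, even at a much higher order.

**Theorem 3.** *Let $\mu>1$ and $1\le s\le k\le n$, and let all blocks be singletons. For every randomized algorithm making at most $Q$ queries, there is an exact $C^\infty$ function with the $(k,\mu)$-BSHP on which it succeeds with probability at most*
$$(Q+1)\binom ks\Big/\binom ns.$$

*Remark.* Querying random $k$-element supports attains this query bound up to a constant factor. In Theorems 2 and 3 the functions can also be given a positive lower bound on their restricted curvature, as assumed in [5].

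## IV. Discussion

The common scale in the SHP is essential. Weak correlation between coordinates, even at every sparse point, does not by itself make (1) tractable. The difficulty is that $s$ coordinates can jointly reduce the cost by far more than the sum of their separate reductions. With singleton blocks this effect is unbounded. With larger blocks, the joint reduction is at most $s^{(1+\mu)/2+o(1)}$ times the best single one. Under uniform curvature bounds the corresponding factor is $\kappa s$, which underlies the analyses of forward selection in [9], [10]. We follow their template, with Lemma 2 supplying the new inequality.

Our lower bounds concern queries, and the hard functions are not required to be convex away from the sparse vectors. We do not determine the behavior exactly at the critical exponent, or the best order for a known partition with few blocks.

## Appendix

We first establish the inequalities behind Theorem 1 and then construct the hard functions. Constants $C,c>0$ depend only on $\mu$ and $\alpha$ and may change between occurrences. Put
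$$p=1+1/\mu,\qquad q=1+\mu.$$

We use one external result, due to Kovalev [11]. The connection between pointwise conditioned Hessians and quasiconformal maps is developed in [12].

**Proposition 1** ([11])**.** *Let $g:\mathbb R^2\to\mathbb R^2$ be nonconstant, with $\langle g(x)-g(y),x-y\rangle\ge\delta\|g(x)-g(y)\|\|x-y\|$ for some $\delta>0$ and all $x,y$. Then $g$ is quasisymmetric with a modulus depending only on $\delta$. In particular, $\|g(y)-g(0)\|\le C(\delta)\|g(x)-g(0)\|$ whenever $\|y\|\le2\|x\|$.*

Call $N\in C^2(\mathbb R^m)$ a *profile* if $N(0)=0$, $N$ is even in each variable, and for every $\rho\ge0$ there are $d_j>0$ with
$$\operatorname{diag}(d)\preceq H_N(\rho)\preceq\mu\operatorname{diag}(d),\qquad d_j\rho_j\le\partial_jN(\rho)\le\mu d_j\rho_j. \tag{2}$$
A profile is convex, and it is nondecreasing in each variable on the nonnegative orthant.

**Proposition 2.** *For a profile $N$, $\rho\ge0$, and $\lambda\ge1$,*
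$$\langle\nabla N(\rho),\rho\rangle\le qN(\rho),\qquad\lambda^pN(\rho)\le N(\lambda\rho)\le\lambda^qN(\rho).$$
*Moreover, $N(t_1^{1/p},\dots,t_m^{1/p})$ is convex in $t\ge0$.*

*Proof:* Let $g(\lambda)=N(\lambda\rho)$. By (2), $g'/\mu\le\lambda g''\le\mu g'$, that is, $pg'\le(\lambda g')'\le qg'$. Integration from zero gives $pg\le\lambda g'\le qg$, which implies the displayed bounds. For $t>0$ the Hessian in $t$ is congruent to $H_N-(p-1)\operatorname{diag}(\partial_jN/\rho_j)$. This matrix is positive semidefinite by (2). ∎

Let $U$ be a finite set divided into blocks of size at least two. Let $\mathcal C_\mu$ consist of the $w\in C^2(\mathbb R^U)$ with $w(0)=0$ and $\nabla w(0)=0$ such that, at each point, $D\preceq H_w\preceq\mu D$ for some positive definite block-scalar $D$.

**Lemma 1.** *For $w\in\mathcal C_\mu$ there is a profile $N$ such that $\bar w(v)=N(\|v_{[1]}\|,\dots,\|v_{[m]}\|)$ satisfies $c\bar w\le w\le C\bar w$. Consequently,*
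$$w(v')\le C\max\{\lambda^p,\lambda^q\}\,w(v)\quad\text{if }\|v'_{[j]}\|\le\lambda\|v_{[j]}\|\text{ for all }j. \tag{3}$$
*Also, $w$ grows superlinearly and $w^*\in\mathcal C_\mu$.*

*Proof:* Suppose that $x,y\ne0$ are orthogonal and of equal length within each block. The Hessian of $\phi(\xi)=w(\xi_1x+\xi_2y)$ has condition number at most $\mu$, and so does its integral along any segment. Hence Proposition 1 applies to $\nabla\phi$ with $\delta=1/\mu$. For $\|\xi'\|\le2\|\xi\|$ it gives
$$\phi(\xi')\le\int_0^1\|\nabla\phi(t\xi')\|\|\xi'\|\,dt\le C\int_0^1\|\nabla\phi(t\xi)\|\|\xi\|\,dt\le C\mu\,\phi(\xi). \tag{4}$$

We first prove (3) for $\lambda=1$. Since blocks have dimension at least two, we can choose $v^\perp$, orthogonal to $v$ and of the same length within each block, such that
$$v'_{[j]}=a_jv_{[j]}+a'_jv^\perp_{[j]},\qquad|a_j|,|a'_j|\le1.$$
Let $\sigma$ denote any change of signs of whole blocks. Applying (4) to the pairs $(v,\sigma v^\perp)$ and $(v^\perp,\sigma v)$ bounds both $w(2\sigma v^\perp)$ and $w(2\sigma v)$ by $Cw(v)$. The vector $v'$ lies in the convex hull of these points, so $w(v')\le Cw(v)$.

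Now let $\bar w$ be the average of $w$ over independent orthogonal transformations of the blocks. It is comparable to $w$ by the case just proved. It belongs to $\mathcal C_\mu$, because the Hessian condition with $D\succeq0$ defines a closed convex cone invariant under these transformations, and averaging preserves positive definiteness. It depends only on the block norms $\rho_j$, which defines $N$. For $\rho_j>0$, its second derivative in a unit tangential direction of block $j$ is $\partial_jN/\rho_j$. This gives (2).

Proposition 2 now yields (3) and superlinear growth. Thus $\nabla w$ is a diffeomorphism, and $H_{w^*}=H_w^{-1}$ at corresponding points. Hence $w^*\in\mathcal C_\mu$. ∎

The next lemma produces the exponent $(1+\mu)/2=q/2$. The profile $(1+\|\rho\|^2)^{q/2}-1$ shows that this exponent cannot be lowered.

**Lemma 2.** *Let $\alpha>q/2$, and let $N$ be a profile with $N(e_j)\le1$ for every standard basis vector $e_j$. Put $\psi(t)=t^p+t^2$ and $Z(\rho)=1+\sum_j\psi(\rho_j)$. Then $N(\rho)\le CZ(\rho)^\alpha$ for all $\rho\ge0$.*

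*Proof:* We smooth $N$ along rays and then apply a maximum principle. Set $\eta=q(2\alpha-q)/3$ and $L=\pi/\sqrt\eta$, and define
$$\tilde N(\rho)=\frac1L\int_0^Le^{-qx}N(e^x\rho)\sin\frac{\pi x}L\,dx.$$
This positive mixture of dilates of $N$ is a profile. By Proposition 2, $cN\le\tilde N\le N$.

Fix $\rho$, and put $g(\tau)=e^{-q\tau}N(e^\tau\rho)$ and $G(\tau)=e^{-q\tau}\tilde N(e^\tau\rho)$. Then $G(\tau)=L^{-1}\int_0^Lg(\tau+x)\sin(\pi x/L)\,dx$. Two integrations by parts give
$$G''(0)=\frac\pi{L^2}\big(g(0)+g(L)\big)-\eta G(0)\ge-\eta G(0).$$
Replacing $N$ by $\tilde N$ and expanding $G''(0)$, we may therefore assume that for all $\rho\ge0$,
$$\rho^{\mathrm T}H_N\rho\ge(2q-1)\langle\nabla N,\rho\rangle-(q^2+\eta)N. \tag{5}$$

Since $2\alpha>q$, the ratio $N/Z^\alpha$ tends to zero at infinity. It attains its maximum on the orthant at some $\rho\ne0$, and it suffices to bound it there. Discard the zero coordinates of $\rho$ and put $\gamma=\alpha N/Z$. The first- and second-order conditions give $\partial_jN=\gamma\psi'(\rho_j)$ and
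$$v^{\mathrm T}H_Nv\le\gamma\sum_j\psi''(\rho_j)v_j^2\qquad\text{whenever }\sum_j\psi'(\rho_j)v_j=0.$$
Take $v_j=\sigma_j\rho_j$, and move the $\sigma_j$ continuously from $-1$ to $1$, one at a time. At some moment the constraint holds, with $|\sigma_j|=1$ for all $j$ except possibly one index $l$. By (2),
$$\sum_jd_j\rho_j^2\le\gamma\sum_j\rho_j^2\psi''(\rho_j)+\rho_l\,\partial_lN.$$

The function $\psi$ satisfies $t^2\psi''=(p+1)t\psi'-2p\psi$. Also, $\mu(p+1)=2q-1$ and $\mu p=q$. Therefore
$$\rho^{\mathrm T}H_N\rho\le\mu\sum_jd_j\rho_j^2\le(2q-1)\langle\nabla N,\rho\rangle-2q\alpha N\Big(1-\frac1Z\Big)+\mu\rho_l\,\partial_lN.$$
On comparing with (5), the gradient terms cancel and we obtain
$$2\eta N\le\frac{2q\alpha}ZN+\mu\rho_l\,\partial_lN.$$
At least one term on the right is at least $\eta N$.

If it is the first, then $Z\le2q\alpha/\eta$. Since $\sum_j\rho_j^p\le Z$, the convexity statement in Proposition 2 gives $N(Z^{-1/p}\rho)\le1$. Hence $N(\rho)\le Z^{q/p}\le C$.

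If it is the second, put $\lambda=\mu q/\eta$. By convexity,
$$N(\lambda\rho_le_l)\ge N(\rho)+\lambda\rho_l\,\partial_lN-\langle\nabla N,\rho\rangle\ge N(\rho).$$
Hence $N(\rho)\le\max\{1,(\lambda\rho_l)^q\}\le CZ^{q/2}$. In both cases $N/Z^\alpha\le C$. ∎

**Lemma 3.** *Let $\alpha>q/2$, $w\in\mathcal C_\mu$, and $1\le r\le s$. Every $s$-sparse $y$ satisfies*
$$w(y)\le C(s/r)^\alpha\max_{\Omega\subseteq\operatorname{supp}(y),\ |\Omega|\le r}w(y|_\Omega).$$

*Proof:* Assume $y\ne0$, and call the maximum $\ell$. We group the blocks that meet $\operatorname{supp}(y)$. A block with more than $r/2$ nonzero entries forms its own group. The other blocks are merged in turn, and a group is closed once it has more than $r/2$ nonzero entries. There are at most $2s/r+1$ groups, and any group with more than $r$ nonzero entries is a single block.

Let $y^i$ be the part of $y$ in group $i$, let $s_i=\|y^i\|_0$, and put $\rho_i=\max\{1,\sqrt{s_i/r}\}$. If $s_i\le r$, then $w(y^i)\le\ell$. Otherwise the $r$ largest entries of $y^i$ have norm at least $\|y^i\|/\rho_i$. In either case Lemma 1 gives $\bar w(y^i/\rho_i)\le C\ell$.

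The function $N'(t)=\bar w(\sum_it_iy^i/\rho_i)$ is a profile. Indeed, (2) holds with $d'_i=\sum_jd_j\|y_{[j]}\|^2/\rho_i^2$, summed over the blocks of group $i$. Apply Lemma 2 to $N'/(C\ell)$ at $t=\rho$, where $Z\le1+2\sum_i\rho_i^2\le9s/r$. ∎

For the next two lemmas assume the hypotheses of Theorem 1. Let $S=\operatorname{supp}(x^\star)$ and $f_-=f(x^\star)-\nu$, and let $|T\cup S|\le k/2$. Whenever $T\cup S$ meets a block in exactly one index, add a second index of that block. The resulting set $U$ has at most $k$ elements. On $\mathbb R^U$, the function $f$ is an affine function plus a member of $\mathcal C_\mu$, so it has a unique minimizer $b$ over $\mathbb R^T$. Put
$$g=\nabla f(b),\qquad w(v)=f(b+v)-f(b)-\langle g,v\rangle\quad(v\in\mathbb R^U).$$
Then $g|_T=0$ and $w\in\mathcal C_\mu$. Since $p>1$, (3) provides a constant $t_0\in(0,1)$ such that
$$w(t_0v|_\Omega)\le\tfrac12t_0\,w(v)\qquad\text{for all }v\text{ and }\Omega. \tag{6}$$

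**Lemma 4** (Forward Step)**.** *Some set $\Omega$ of $r$ indices satisfies*
$$f(b)-\min_{\mathbb R^{T\cup\Omega}}f\ge c(r/s)^\alpha\big(f(b)-f(x^\star)\big).$$

*Proof:* With $y=-g|_S$ we have
$$f(b)-f(x^\star)=\langle y,x^\star-b\rangle-w(x^\star-b)\le w^*(y).$$
Lemma 3, applied to $w^*$, gives $\Omega\subseteq S$ with $|\Omega|\le r$ and $w^*(y|_\Omega)\ge c(r/s)^\alpha w^*(y)$. For every $v\in\mathbb R^U$, (6) gives
$$f(b)-f(b+t_0v|_\Omega)\ge t_0\big(\langle y|_\Omega,v\rangle-w(v)\big).$$
The supremum of the right side is $t_0w^*(y|_\Omega)$. Enlarging $\Omega$ to $r$ indices can only increase the reduction. ∎

**Lemma 5** (Pruning)**.** *Steps 4 and 5 produce $\hat x$ with $\|\hat x\|_0<2s$ and*
$$f(\hat x)-f_-\le C\big(f(b)-f_-+\nu\big).$$

*Proof:* The sparsity bound follows from $\sum_iz_i\le s$. Let $h=x^\star-b$. Since $f(b)\ge f_-$, we have $\langle g,h\rangle\le\nu-w(h)$. By (6),
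$$f_-\le f(b+t_0h)\le f(b)+t_0\nu-\tfrac12t_0w(h).$$
Thus $w(h)\le C(f(b)-f_-+\nu)$.

Because $g|_T=0$, Step 4 minimizes $w(z\circ b-b)$. The indicator of $S\cap T$ is feasible, and for it $z\circ b-b=h|_{T\setminus S}$. By (3), the optimal $z$ therefore satisfies $w(z\circ b-b)\le Cw(h)$. Finally, $|\hat x-b|\le2|z\circ b-b|$ entrywise. Another use of (3) gives $f(\hat x)-f(b)=w(\hat x-b)\le Cw(h)$. ∎

*Proof of Theorem 1:* Throughout the algorithm, $|T\cup S|\le3s+rK\le k/2$. Put $\Delta_i=f(\hat x^{(i)})-f_-\ge0$. In iteration $i$, applying Lemma 4 to each forward step gives
$$f(b)-f(x^\star)\le e^{-cK(r/s)^\alpha}\Delta_{i-1}.$$
If the constant in $K$ is large enough, Lemma 5 then gives $\Delta_i\le\Delta_{i-1}/2+C\nu$. Iterating this inequality proves the theorem. ∎

The lower bounds use the classical hidden-set argument, as in [13]. The main work is to construct hidden instances that satisfy the Hessian condition.

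**Lemma 6** (Hiding)**.** *Let $F$ and $f_S$ be smooth, where $S$ ranges over the sets of $s$ blocks. Suppose that each $f_S$ is exact, with solution $x^\star_S$, and has the $(k,\mu)$-BSHP. Suppose also that, for some $\tau>0$ and $r\ge0$:*

*(a) $f_S(x)=F(x)$ whenever $J(x)=\{i:|x_i|\ge\tau\}$ meets at most $r$ blocks of $S$;*

*(b) $F(0)=0$, and $F(x)>f_S(x^\star_S)/2$ for every $k$-sparse $x$.*

*Let $P$ bound the probability that a fixed set of at most $k$ blocks contains more than $r$ blocks of a uniformly random $S$. Then every algorithm making at most $Q$ queries succeeds with probability at most $(Q+1)P$ on some smooth exact function with the $(k,\mu)$-BSHP.*

*Proof:* Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes near zero and equals one for $|t|\ge\tau$. Choose a smooth $\chi$ that equals one below $k+1/3$ and zero above $k+2/3$. Put
$$\tilde f_S(x)=F(x)+\chi\Big(\sum_i\zeta(x_i)\Big)\big(f_S(x)-F(x)\big).$$
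This agrees with $f_S$ near every $k$-sparse vector, so it is exact and has the BSHP.

Associate the set $T$ with a subspace query $\mathbb R^T$. With a point query $x$ associate $J(x)$ if $|J(x)|\le k$, and the empty set otherwise. If the associated set meets at most $r$ blocks of $S$, then $\tilde f_S=F$ on a neighborhood of the queried set.

Fix the algorithm's random choices, run it on $F$, and count its output as one more query. Except with probability $(Q+1)P$ over $S$, all associated sets meet at most $r$ blocks of $S$. The run on $\tilde f_S$ is then identical, and it fails by (b). Averaging over the random choices completes the proof. ∎

From now on, $\kappa$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.

*Proof of Theorem 2:* Put $E=r(s/r)^\alpha$ and $\mu_0=2\alpha-1<\mu$. Choose $\eta\in(0,1)$ with $\mu_0(1+\eta)/(1-\eta)\le\mu$. By choosing the constant in the theorem, we may assume that $k/E$ is as small as we wish. Since $2s\le k$, we may then also assume $s\ge16r$.

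*Step 1: A function of the hidden blocks.* Let $\omega$ be smooth, concave, and nondecreasing, with $\omega(t)=t$ for $t\le1/2$ and $\omega(t)=1$ for $t\ge2$. Let $\Gamma$ be smooth and convex, with $\Gamma=0$ on $(-\infty,2r]$ and $\Gamma'=1$ on $[3r,\infty)$. For $t\in[0,\infty)^s$ define
$$n_\lambda=\sum_j\omega(t_j/\lambda),\qquad M(t)=\sum_j\big((1+t_j)^\alpha-1\big)+\varepsilon\int_1^\infty\lambda^{\alpha-1}\Gamma(n_\lambda)\,d\lambda.$$
The integrand vanishes for $\lambda\ge\|t\|_1/(2r)$, so $M$ is smooth. Writing subscripts for derivatives,
$$M_j=\alpha(1+t_j)^{\alpha-1}+\varepsilon\int_1^\infty\lambda^{\alpha-2}\Gamma'(n_\lambda)\,\omega'(t_j/\lambda)\,d\lambda. \tag{7}$$

The Hessian of $M$ is the sum of two matrices. The first has entries
$$\varepsilon\int_1^\infty\lambda^{\alpha-3}\Gamma''(n_\lambda)\,\omega'(t_j/\lambda)\,\omega'(t_l/\lambda)\,d\lambda,$$
and the second is diagonal with entries
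$$\alpha(\alpha-1)(1+t_j)^{\alpha-2}+\varepsilon\int_1^\infty\lambda^{\alpha-3}\Gamma'(n_\lambda)\,\omega''(t_j/\lambda)\,d\lambda.$$
Only $\lambda\in[t_j/2,2t_j]$ contributes to the last integral, so its magnitude is at most $C(1+t_j)^{\alpha-2}$. For a small constant $\varepsilon>0$, the Hessian of $M$ is therefore positive semidefinite with nonnegative entries.

Next, replace $t$ by $at$ in (7), substitute $\lambda\mapsto a\lambda$, and differentiate at $a=1$. This gives
$$\sum_lM_{jl}t_l=(\alpha-1)M_j-\alpha(\alpha-1)(1+t_j)^{\alpha-2}+\varepsilon\Gamma'(n_1)\omega'(t_j)\le(\alpha-1)M_j. \tag{8}$$
The inequality holds for small $\varepsilon$ because $\omega'(t_j)=0$ when $t_j\ge2$.

For $y\in(\mathbb R^2)^s$ put $\Phi(y)=M(t)$ with $t_j=\|y_{[j]}\|^2$. Then
$$\partial_v^2\Phi=2\sum_jM_j\|v_{[j]}\|^2+4\sum_{j,l}M_{jl}\langle y_{[j]},v_{[j]}\rangle\langle y_{[l]},v_{[l]}\rangle.$$
The second term is nonnegative. Each product of inner products is at most $(t_l\|v_{[j]}\|^2+t_j\|v_{[l]}\|^2)/2$. By (8), the second term is thus at most $2(\alpha-1)$ times the first. Hence $\Phi\in\mathcal C_{\mu_0}$. The same holds for $\Phi_0(y)=(1+\|y\|^2)^\alpha-1$ on $\mathbb R^2$.

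With $e=(1,0)$, define
$$h(x)=\Phi^*(x)-\sum_j\langle e,x_{[j]}\rangle,\qquad\phi(x)=\Phi_0^*(x)-\langle e,x\rangle.$$
Both are smooth, and by Lemma 1 their Hessians satisfy the block condition with constant $\mu_0$. We have $\phi(0)=0$, $\nabla\phi(0)=-e$, and $\phi\ge-2^\alpha$. The minimizer of $h$ is $\nabla\Phi(e,\dots,e)$, which is $s$-sparse. Its value is $-E_0$, where $E_0=M(1,\dots,1)$.

*Step 2: Estimates on a sublevel set.* We show that
$$E_0\ge cE,\qquad(\partial_vh)^2\le CE\,\partial_v^2h\quad\text{wherever }h\le0. \tag{9}$$

Suppose $\|t\|_1\ge s$. By convexity and symmetry, replacing all $t_j$ by their mean does not increase $M$. At the resulting point, for $\|t\|_1/(8r)\le\lambda\le\|t\|_1/(4r)$, we have $\lambda\ge1$ and $n_\lambda=\|t\|_1/\lambda\ge4r$, so $\Gamma(n_\lambda)\ge r$. Hence $M(t)\ge cr(\|t\|_1/r)^\alpha$. This proves $E_0\ge cE$. It also shows that for every $t\ge0$,
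$$r(\|t\|_1/r)^\alpha\le C(M+E).$$
By (7), $M_j\le\alpha(1+t_j)^{\alpha-1}+C(\|t\|_1/r)^{\alpha-1}$. Since $\sum_j(1+t_j)^\alpha\le M+s$ and $s\le E$, Hölder's inequality gives
$$B:=\sum_jM_j\le CE^{1/\alpha}(M+E)^{1-1/\alpha}. \tag{10}$$

Now let $h(x)\le0$ and $y=\nabla\Phi^*(x)$, so that $x_{[j]}=2M_jy_{[j]}$. Put $A=\sum_jM_jt_j$. Convexity gives $M\le A$, and therefore
$$0\ge h(x)=2A-M-2\sum_jM_j\langle e,y_{[j]}\rangle\ge A-2\sqrt{AB}.$$
Thus $M\le A\le4B$, and (10) yields $B\le CE$. The blocks of $\nabla h$ are $y_{[j]}-e$, and $H_h^{-1}=H_\Phi(y)$. Consequently,
$$\nabla h^{\mathrm T}H_h^{-1}\nabla h\le2\mu_0\sum_jM_j\|y_{[j]}-e\|^2\le4\mu_0(A+B)\le CE.$$
The Cauchy–Schwarz inequality now proves (9).

*Step 3: Cancelling the gradient outside $S$.* There is a smooth compactly supported $g$ on $\mathbb R^2$, depending only on $\mu$ and $\alpha$, with
$$g(0)=0,\qquad\nabla g(0)=e,\qquad|\partial_v^2g|\le\tfrac\eta2\,\partial_v^2\phi.$$
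To see this, take $g(x)=Rg_1(x/R)$, where $g_1$ is supported in the unit disc and satisfies the first two conditions. Its Hessian is $O(1/R)$. On $\|x\|\le R$, inverting $H_{\Phi_0}$ gives $H_\phi\succeq cR^{-(2\alpha-2)/(2\alpha-1)}I$. A large constant $R$ therefore suffices.

Write $x_S$ for the blocks of $x$ in $S$, and put $\theta=\kappa(-3h(x_S)/E_0-2)$. Thus $\theta=0$ where $h\ge-E_0/3$, and $\theta=1$ where $h\le-2E_0/3$. Define
$$F(x)=\sum_j\phi(x_{[j]}),\qquad f_S(x)=h(x_S)+\sum_{j\notin S}\big(\phi(x_{[j]})+\theta\,g(x_{[j]})\big).$$

Let $|\operatorname{supp}(u)\cup\operatorname{supp}(v)|\le k$. At $u$ put $X=\partial_v^2h$ and $X'=\sum_{j\notin S}v_{[j]}^{\mathrm T}H_\phi(u_{[j]})v_{[j]}$. By (9), $(\partial_v\theta)^2+|\partial_v^2\theta|\le CX/E$. We have
$$\partial_v^2f_S-X-X'=\theta\sum_{j\notin S}v_{[j]}^{\mathrm T}H_g(u_{[j]})v_{[j]}+2\partial_v\theta\sum_{j\notin S}\langle\nabla g(u_{[j]}),v_{[j]}\rangle+\partial_v^2\theta\sum_{j\notin S}g(u_{[j]}).$$
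Each sum has at most $k$ nonzero terms. Their magnitudes are at most $\eta X'/2$, $C\sqrt{kX'}$, and $Ck$, respectively. For small $k/E$ the right side is thus at most $\eta(X+X')$ in magnitude. Hence $f_S$ has the $(k,\mu)$-BSHP.

Let $x^\star$ equal the minimizer of $h$ on $S$ and zero elsewhere. Near this point $\theta=1$, and $\nabla\phi(0)+\nabla g(0)=0$. So $\nabla f_S(x^\star)=0$ and $f_S(x^\star)=-E_0$. Since $k\ge2s$, restricted convexity shows that $x^\star$ solves (1).

*Step 4: Hiding.* Take $\tau=s^{-1/2}$, and suppose that $J(x)$ meets at most $r$ blocks of $S$. For $j\in S$ put $y_{[j]}=\nabla\Phi_0^*(x_{[j]})$. Since $\|y_{[j]}\|\le\|x_{[j]}\|/2$, we have $n_\lambda\le r+1/2<2r$ for all $\lambda\ge1$. The integral term of $\Phi$ and its gradient therefore vanish at $y$. It follows that $\nabla\Phi(y)=x_S$ and
$$h(x_S)=\sum_{j\in S}\phi(x_{[j]})\ge-2^\alpha s>-E_0/3.$$
Thus $\theta=0$ and $f_S(x)=F(x)$. Moreover, $F\ge-2^\alpha k>-E_0/2$ on $k$-sparse vectors. Lemma 6 applies with
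$$P=\binom s{r+1}(2k/n)^{r+1}\le(2ks/n)^{r+1}.\qquad∎$$

*Proof of Corollary 1:* On an exact function, one iteration of Algorithm 1 succeeds whenever Theorem 1 applies. If $\beta>(1+\mu)/2$, take $r=1$ and $(1+\mu)/2<\alpha<\beta$.

Suppose instead that $\beta<(1+\mu)/2$. For $\alpha>(1+\mu)/2$, Theorem 1 with $r=\lceil Cs^{(\alpha-\beta)/(\alpha-1)}\rceil$ gives $Q^\star\le n^{r+1}$ for large $s$. For $\beta<\alpha<(1+\mu)/2$, Theorem 2 with $r=\lfloor cs^{(\alpha-\beta)/(\alpha-1)}\rfloor$ gives $Q^\star+1\ge n^{(r+1)/2}/2$. Let $\alpha$ tend to $(1+\mu)/2$ from each side. ∎

*Proof of Theorem 3:* Choose $\eta\in(0,1/2)$ with $(1+\eta)/(1-2\eta)\le\mu$. The parameter $L$ will be large in terms of $s$, $k$, and $\eta$. Let $a:\mathbb R\to(0,\infty)$ be smooth, with $a'>0$ and $a(t)=t+2$ for $t\ge-1$.

*Step 1: One coordinate.* For $\theta\in[0,1]$ put
$$W(t,\theta)=a(t)+(2e^{L\theta}-2)\kappa(t),\qquad G(t,\theta)=\frac t{2e^L}-\int_0^t\frac{du}{W(u,\theta)}.$$
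Then $G(0,\theta)=0$, $G_t(0,1)=0$, and $G_{tt}\ge a'/W^2>0$.

Write $V=2e^{L\theta}\kappa(t)$, so that $W_\theta=LV$ and $W_{\theta\theta}=L^2V$. We have $V\le2W$, and $V=0$ for $t\le-1$. Also $\int_{\mathbb R}V/W^2\,dt\le3$, since $[-1,0]$ contributes at most $2$ and $[0,\infty)$ contributes $1$. Differentiating $G$ gives
$$G_{t\theta}^2\le4L^2G_{tt},\qquad|G_\theta|\le3L,\qquad|G_{\theta\theta}|\le15L^2. \tag{11}$$
The function $\phi(t)=G(t,0)$ is minimized at $t_1=2e^L-2$, and $-L\le\phi(t_1)\le0$.

*Step 2: A term that needs every hidden coordinate.* Put
$$y(t)=\log\frac{a(t)}{a(t)+2e^L}<0,\qquad Y(x)=\sum_{i\in S}y(x_i).$$
For $t\ge-1$, direct differentiation gives
$$(y')^2\le-y''\le\phi''. \tag{12}$$
If $x_i\le1$ for some $i\in S$, then $Y(x)<1-L$.

Define $\Psi$ by $\Psi=0$ on $(-\infty,1-L]$ and
$$\log\big(1+\Psi'(Y)\big)=\frac\eta s\int_{-\infty}^Y\kappa(u+L-2)\,du.$$
Then $0\le\Psi''\le(\eta/s)(1+\Psi')$. For $Y\ge-s-1$ we have $1+\Psi'\ge\Lambda:=e^{\eta(L-s-3)/s}$. With $\theta=\kappa(Y+s)$, define
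$$F(x)=\sum_i\phi(x_i),\qquad f_S(x)=\sum_{i\in S}\phi(x_i)-\Psi(Y)+\sum_{j\notin S}G(x_j,\theta).$$
For $L\ge s+2$, we have $f_S=F$ on the open set $\{Y<1-L\}$. This gives condition (a) of Lemma 6 with $\tau=1$ and $r=s-1$.

*Step 3: The Hessian.* Let $|\operatorname{supp}(u)\cup\operatorname{supp}(v)|\le k$. If $Y(u)<1-L$, the Hessian at $u$ is positive and diagonal. Otherwise $u_i>1$ for all $i\in S$. Consider the positive diagonal forms
$$X=\sum_{i\in S}\big(\phi''(u_i)-\Psi'(Y)y''(u_i)\big)v_i^2,\qquad X'=\sum_{j\notin S}G_{tt}(u_j,\theta)v_j^2.$$
By (12), $(\partial_vY)^2\le sX/(1+\Psi')$ and $|\partial_v^2Y|\le X/(1+\Psi')$. We have
$$\partial_v^2f_S=X+X'-\Psi''(\partial_vY)^2+2\partial_v\theta\sum_{j\notin S}G_{t\theta}v_j+(\partial_v\theta)^2\sum_{j\notin S}G_{\theta\theta}+\partial_v^2\theta\sum_{j\notin S}G_\theta.$$

Here $0\le\Psi''(\partial_vY)^2\le\eta X$. The derivatives of $\theta$ vanish unless $Y\ge-s-1$, so $(\partial_v\theta)^2+|\partial_v^2\theta|\le CsX/\Lambda$. Each sum has at most $k$ nonzero terms. By (11), the last three terms have total magnitude at most
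$$C\big(L\sqrt{ks/\Lambda}+ksL^2/\Lambda\big)(X+X').$$
Since $\Lambda$ grows exponentially in $L$, this is at most $\eta(X+X')$ for large $L$. Thus $\partial_v^2f_S$ lies between $(1-2\eta)(X+X')$ and $(1+\eta)(X+X')$, which proves the BSHP.

*Step 4: The minimizer.* The function $\phi'(t)-\Psi'(sy(t))y'(t)$ is negative at $t_1$ and has a positive limit at infinity. Let $\xi>t_1$ be a zero, and let $x^\star$ equal $\xi$ on $S$ and zero elsewhere. Since $Y(x^\star)>-s\log2$, we have $\theta=1$ near $x^\star$. Together with $G_t(0,1)=0$, this gives $\nabla f_S(x^\star)=0$.

By convexity, $x^\star$ minimizes $f_S$ on $\mathbb R^S$. Comparing with the point whose entries on $S$ equal $t_1$ gives, for large $L$,
$$f_S(x^\star)\le-\Psi(-s)\le1-\Lambda<-2kL.$$
On the other hand, $F\ge-kL$ on $k$-sparse vectors, which proves condition (b). Since $f_S=F$ at every $s$-sparse vector outside $\mathbb R^S$, it also shows that $x^\star$ solves (1). Lemma 6 applies with $P=\binom ks/\binom ns$. ∎

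*Remark.* To obtain a positive lower bound on the restricted curvature in either construction, add $\epsilon\|x\|^2/2$ to $F$ and to every $f_S$. This preserves the BSHP and condition (a). For small $\epsilon$, the minimizer on the hidden blocks moves only slightly, so $\theta=1$ near it and condition (b) persists. In the paired construction it remains $s$-sparse, by symmetry under reflection of the second coordinates. The gradient outside $S$ still vanishes there.
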